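# A square-root barrier for local pooling in convex regression with Gaussian noise

Claude

*Autonomous unpublished manuscript*

MSC: 90C20, 65K05, 62G08, 60G50

**Abstract**

Monotone regression can be computed by pooling: a constraint is declared active on the evidence of neighbouring observations, and the decision is never revised. Gudkov, Mironov, Sidorov and Tyshkevich proposed a dual active set algorithm that extends pooling to convex regression, and stated that it is optimal. This paper determines how much can be pooled locally. The data are $n$ equally spaced values of a fixed convex $C^2$ function, not affine on the middle half of its domain, with independent standard Gaussian errors. A rule of radius $r$ decides on each constraint of the middle half from the observations within distance $r$. If $r=o(n^{4/5})$ and the rule avoids mistakes with probability bounded away from zero, then it leaves on average at least $cn/\sqrt r$ constraints undecided. For $r=o((n/\log n)^{4/5})$, this order is attained by a rule that knows the regression function, and within a factor $\sqrt{\log n}$ by a rule that does not. In the same model, the dual active set algorithm returns the optimal solution with probability tending to zero.

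**Keywords:** convex regression, dual active set algorithm, pool-adjacent-violators algorithm, lower bound, integrated random walk.

## Introduction

For $z\in\mathbb R^n$ write
$$\Delta^2z_j=z_{j-1}-2z_j+z_{j+1},\qquad 2\le j\le n-1,$$
and let $\Delta_2^n$ be the cone of vectors for which all these differences are non-negative. The convex regression of $y\in\mathbb R^n$ is the solution $\hat z=\Pi(y)$ of
$$\|z-y\|^2\to\min_{z\in\Delta_2^n}.\tag{1}$$
The indices with $\Delta^2\hat z_j>0$ are called *knots*, and their set is denoted by $\hat T$. All other constraints are active.

In monotone regression, active constraints can be recognized locally. Every pooling made by the pool-adjacent-violators algorithm (PAVA) inside a window is correct for the whole problem [1]. On $r$ independent observations with a common continuous law, PAVA leaves $1+\frac12+\dots+\frac1r$ blocks on average [2]. For such data, windows of length $r$ thus settle all but $O(nr^{-1}\log r)$ constraints.

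Burdakov and Sysoev [3] extended pooling to regularized monotone regression. The paper [4] applies it to (1): all violated constraints are made equalities, the fit is recomputed, and no equality is ever released. The main theorem of [4] states that the result is $\hat z$. As a five-point example below shows, this statement does not hold. A different difficulty with second differences, the cycling of a primal-dual method, was observed by Han and Curtis [5]. The removal of constraints in multivariate convex regression is studied in [6] from the viewpoint of statistical risk.

One may still hope that the failures are rare, or that a more careful local test would prevent them. We examine both questions in the model
$$y_i=f_i+\varepsilon_i,\qquad f_i=F(i/n),\qquad 1\le i\le n.\tag{2}$$
Here the $\varepsilon_i$ are independent $N(0,1)$ variables, and $F\in C^2[0,1]$ is a fixed convex function with $F'(3/4)>F'(1/4)$. To avoid boundary effects we consider the constraints in $J=[n/4,3n/4]$.

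A *rule of radius $r$* is a random set $A\subset J$ such that each event $\{j\in A\}$ is determined by the $y_i$ with $|i-j|\le r$. The test may depend on $j$, $n$ and even $F$. The constraints in $J\setminus A$ are declared active, so the rule *succeeds* if $\hat T\cap J\subset A$. Under (2) we prove the following.

- If $r=o(n^{4/5})$ and the probability of success is bounded away from zero, then $\mathbb E|A|\ge cn/\sqrt r$ for some $c>0$ and all large $n$ (Theorem 1). By contrast, $\mathbb E|\hat T|=O(n^{1/5})$.
- For $r=o((n/\log n)^{4/5})$ this order is attained, and ignorance of $F$ costs at most a factor $\sqrt{\log n}$ (Theorem 2).
- The knots in $J$ that survive the algorithm of [4] carry a vanishing part of the change of slope of $\hat z$. In particular, the algorithm returns $\hat z$ with probability tending to zero (Theorem 3).

We know of no earlier bounds for local rules in problem (1). The description of $\hat z$ by double sums is due to Groeneboom, Jongbloed and Wellner [7]. The exponent $1/2$ is twice Sinai's persistence exponent for the integrated random walk [8]. The counting of supporting slopes in Lemma 2 adapts an idea of Dembo, Ding and Gao [9].

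## 1. Local rules for convex regression

**Preliminary analysis.** Intervals of indices consist of integers, and $U(x,R)=\{i:|i-x|\le R\}$. In the proofs, $C$ and $c$ are positive constants that depend at most on $F$, and $n$ is large.

The Karush–Kuhn–Tucker conditions for (1) say that $\hat z$ is convex and
$$\hat z_i-y_i=\Delta^2\mu_i\quad(1\le i\le n),\qquad \mu\ge0,\qquad \mu_j=0\quad(j\in\hat T),\tag{3}$$
where $\mu_0=\mu_1=\mu_n=\mu_{n+1}=0$.

For $T\subset[2,n-1]$, let $P_T$ be the orthogonal projection onto the vectors with $\Delta^2z_j=0$ for $j\notin T$. The points of $T\cup\{1,n\}$ are its *nodes*. The *hat* at a node equals 1 there, vanishes at the other nodes, and is affine between consecutive nodes. For almost every $y$, the map $\Pi$ coincides with $P_{\hat T}$ in a neighbourhood of $y$ [10].

The algorithm of [4], described by the complements of its active sets, is
$$T_0=[2,n-1],\qquad z^t=P_{T_t}y,\qquad T_{t+1}=\{j\in T_t:\Delta^2z^t_j\ge0\}.\tag{4}$$
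The sets stabilize at some $T_\infty$, and the output is $P_{T_\infty}y$.

Take $y=(0,6,0,3,5)$. Then (3) holds for $\hat z=(2,2,2,3,5)$, with $\mu_2=2$ and all other multipliers zero. The index 4 is a knot. Since $\Delta^2y_4=-1$, the first iteration discards it, and the output is not $\hat z$.

We use two published estimates for the model (2). Chatterjee [11, Theorem 2.1] gives
$$\mathbb E\|\Pi(f+\sigma\varepsilon)-f\|^2\le C\sigma^{8/5}n^{1/5},\qquad 0<\sigma\le1.\tag{5}$$
Dümbgen, Freitag and Jongbloed [12] give
$$\max_{n/8\le i\le 7n/8}|\hat z_i-f_i|=O_P\big((\log n/n)^{2/5}\big).\tag{6}$$

The knots retained by a set $A$ will be measured by their total change of slope,
$$\nu(A)=n\sum_{j\in A\cap J}\Delta^2\hat z_j.$$
For smooth $\phi$ with compact support in $(0,1)$, summation by parts and (5) show that $n\sum_j\phi(j/n)\Delta^2\hat z_j\to\int\phi F''$ in probability. Approximating the indicator of $[1/4,3/4]$ from above and below, we get
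$$\nu(J)\to F'(3/4)-F'(1/4)>0\quad\text{in probability.}\tag{7}$$

**A rule based on monotone regression.** Given a sequence $u$, choose $X$ with $\Delta^2X=u$. For an integer $H\ge1$ put
$$\Theta_j^H=\{\theta:\ X_i\ge X_j+\theta(i-j)\ \text{ for all } i\in U(j,H)\}.$$
We call $j$ an *$H$-vertex* of $u$ if this interval is non-empty. Its length, zero if it is empty, is denoted by $k_j^H$. Both notions depend only on the restriction of $u$ to $U(j,H)$. The length is non-increasing in $H$, and a vertex remains a vertex when $u$ is increased.

For an interval $B$, let $W(B)$ be the largest absolute value of a sum of $u$ over a subinterval of $B$. Each $\Theta^H_j$ lies between $X_j-X_{j-1}$ and $X_{j+1}-X_j$. Moreover, $\Theta_i^H$ and $\Theta_j^H$ have disjoint interiors if $0<|i-j|\le H$. Hence
$$k_j^H\le|u_j|,\qquad \sum_{j\in B}k_j^H\le W(B)\quad\text{if }|B|\le H.\tag{8}$$

THE LOCAL MINORANT RULE

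**begin**
- Input $y$, an upper estimate $\tilde z$ of $\hat z$, and an integer $s\ge1$;
- Compute $X$ with $\Delta^2X=\tilde z-y$, and set $A=\varnothing$;
- **for** $j\in J$ **do**
  - compute the greatest convex minorant of $X$ on $U(j,s)$;
  - add $j$ to $A$ if the minorant touches $X$ at $j$;
- Return $A$;

**end**

The rule returns the $s$-vertices of $\tilde z-y$ in $J$. The slopes of the minorant are obtained by applying PAVA to the partial sums of $\tilde z-y$.

## 2. The analysis of local rules

**Lemmas.** The first lemma shows that the local minorant rule loses no knots when $\tilde z\ge\hat z$.

LEMMA 1. *Let $j$ be a knot, let $U(j,H)\subset[1,n]$, and suppose that $u\ge\hat z-y$ on $U(j,H)$. Then $X_{j+1}-X_j-\mu_{j+1}\in\Theta_j^H$. In particular, $j$ is an $H$-vertex of $u$.*

*Proof.* By (3), $X-\mu$ is convex on $U(j,H)$. It therefore lies above the line through its values at $j$ and $j+1$. Now use $\mu\ge0$ and $\mu_j=0$. □

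LEMMA 2. *Let the $u_i$ be independent $N(d,1)$ variables with $0\le d\le H^{-1/2}$.*

(a) $\mathbb Ek_j^H+\mathbb E(k_j^H)^2\le CH^{-1/2}$.

(b) *Let $\ell\ge1$ be an integer, and let $V$ be the event that $U(x,\ell)$ contains an $H$-vertex. If $Z\ge0$ is determined by the values of $u$ on $U(x,\ell)$, then*
$$\mathbb E[Z\mathbf 1_V]\le C\sqrt{\ell/H}\,(\mathbb EZ^2)^{1/2}.$$

*Proof.* (a) Take $|B|=H$ in (8). Stationarity and Doob's inequality give $H\,\mathbb Ek_j^H\le C\sqrt H$. By definition, $k_j^H=(u_j-a)_+$, where $a\ge0$ depends only on the other $u_i$. For a standard Gaussian $\xi$ we have $\mathbb E(\xi-t)_+^2\le C\,\mathbb E(\xi-t)_+$ uniformly in $t\ge-1$. This gives the second moment.

(b) Let $x=0$, $R_p=4^p\ell$ and $\xi_p=W(U(0,R_p))/\sqrt{R_p}$. Let $\rho$ be the first $R_p$ for which $R_p>H/4$ or $\xi_p\le b$, where $b$ is a large absolute constant.

As long as $R_p\le H/4$, we have $\xi_0=\zeta_0$ and $\xi_p\le\xi_{p-1}/2+\zeta_p$. Here, for $p\ge1$, $\sqrt{R_p}\,\zeta_p$ is the sum of $W$ over the two components of $U(0,R_p)\setminus U(0,R_{p-1})$. The $\zeta_p$ are independent, $\mathbb Ee^{\zeta_p}\le C$ by the maximal inequality, and $\sum_{q\le p}\xi_q\le2\sum_{q\le p}\zeta_q$. Thus, for large $b$,
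$$\mathbb P(\rho>R_p)\le(Ce^{-b/2})^{p+1}\le8^{-p-1},\qquad\text{and so}\qquad \mathbb E\rho\le2\ell.$$

Fix $R=R_p\le H/4$ and write $X=X^{\rm in}+X^{\rm out}$, where
$$\Delta^2X^{\rm in}=u\mathbf 1_{U(0,R)},\quad X^{\rm in}_0=0,\quad X^{\rm in}_1=X^{\rm in}_{-1},\quad X^{\rm out}=0\ \text{on }U(0,R+1).$$
The event
$$O_R=\{X^{\rm out}_s\ge-2b\sqrt R\,|s|\ \text{ for all }|s|\le H/2\}$$
is independent of the values of $u$ on $U(0,R)$.

Suppose that $\rho=R$, $|i|\le\ell$ and $\theta\in\Theta_i^H$. All increments of $X^{\rm in}$ are then within $b\sqrt R$ of $\theta$. For $R<|s|\le H/2$ it follows that
$$X_s^{\rm out}\ge X_i^{\rm in}+\theta(s-i)-X_s^{\rm in}\ge-b\sqrt R\,|s-i|\ge-2b\sqrt R\,|s|.$$
Therefore $V\cap\{\rho=R\}\subset O_R$.

To bound $\mathbb P(O_R)$, let $I_R$ be the event that $X_s^{\rm in}\ge(2b+1)\sqrt R\,|s|$ for all $|s|>R$. It follows from lower bounds of order $R^{3/2}$ on the two values $X^{\rm in}_{\pm(R+1)}$ and of order $R^{1/2}$ on the two outward slopes. These four variables are non-negative combinations of the $u_i$, with standard deviations of the same respective orders. Harris's inequality gives $\mathbb P(I_R)\ge c$.

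On $O_R\cap I_R$, for every $|\theta|<\sqrt R$, the minimum of $X_s-\theta s$ over $|s|\le H/2$ is attained in $U(0,R)$. Hence $\sum_{|i|\le R}k_i^{\lfloor H/4\rfloor}\ge2\sqrt R$. Independence, Markov's inequality and (a) yield $\mathbb P(O_R)\le C\sqrt{R/H}$.

Sum over the values of $\rho$, using the trivial bound when $\rho>H/4$. We obtain $\mathbb E[Z\mathbf 1_V]\le C\,\mathbb E[Z\sqrt{\rho/H}]$, and the Cauchy–Schwarz inequality finishes the proof. □

The next construction changes the data far from a given point. For a centre $x$ and an integer $H$ with $U(x,3H)\subset[1,n]$, define $v$ by $v_{x-s}=-v_{x+s}$ and, for $s\ge0$,
$$v_{x+s}=\begin{cases}1,&H<s\le2H,\\ -\dfrac{3H+1}{5H+1},&2H<s\le3H,\\ 0,&\text{otherwise.}\end{cases}$$
Then $\sum_{s>0}sv_{x+s}=0$, $\gamma:=\sum_{s>0}v_{x+s}\ge H/3$, and $\|v\|^2\le4H$. The vector $v$ is orthogonal to affine vectors, and $\langle v,(\cdot-i)_+\rangle=\gamma(x-i)$ for $i\in U(x,H)$. Consequently, if all knots in $U(x,3H)$ lie in $U(x,H)$, then
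$$\langle v,\hat z\rangle=\gamma\sum_{i\in U(x,H)}(x-i)\,\Delta^2\hat z_i.\tag{9}$$
Write
$$y=y^\circ+\lambda v,\qquad y^\circ\perp v.\tag{10}$$
The Gaussian variable $\lambda$ is independent of $y^\circ$ and has density at most $\sqrt H$. On $U(x,H)$ we have $y=y^\circ$.

Call a knot $j$ *$H$-regular* if it is the only knot in $U(j,3H)$ and $\hat z-f\le H^{-1/2}$ on $U(j,H)$. Let $N_H(A)$ be the number of $H$-regular knots in $A$.

LEMMA 3. *Let $H\le n^{4/5}$ and $u=H^{-1/2}-\varepsilon$. Every rule $A$ of radius at most $H$ satisfies*
$$\mathbb EN_H(A)\le\frac3{\sqrt H}\,\mathbb E\sum_{j\in A}k_j^H.$$

*Proof.* Use (10) with centre $j$ and fix $y^\circ$. This fixes $k_j^H$ and decides whether $j\in A$.

Suppose that $j$ is an $H$-regular knot for two values $\lambda,\lambda'$, with solutions $\hat z,\hat z'$. By (9), both solutions are orthogonal to $v$. The projection inequality gives
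$$\|\hat z'-\hat z\|^2\le\langle(\lambda'-\lambda)v,\hat z'-\hat z\rangle=0.$$
By (3), $\mu_{j+1}=\sum_{i\le j}(\hat z_i-y_i)$, so the two values of $\mu_{j+1}$ differ by $\gamma|\lambda'-\lambda|$. By Lemma 1 they differ by at most $k_j^H$.

Thus $j$ is $H$-regular only for $\lambda$ in an interval of length $3k_j^H/H$. The conditional probability of this interval is at most $3k_j^H/\sqrt H$. Sum over $j$. □

LEMMA 4. $\mathbb E|\hat T|\le Cn^{1/5}$.

*Proof.* Let $\Phi(\sigma)$ be the maximum of $2\langle\varepsilon,z-f\rangle-\|z-f\|^2/\sigma$ over $z\in\Delta_2^n$. It is attained at $\Pi(f+\sigma\varepsilon)$, and $0\le\Phi(\sigma)\le\sigma\|\varepsilon\|^2$. The envelope theorem gives
$$2\langle\varepsilon,\hat z-f\rangle-\|\hat z-f\|^2=\Phi(1)=\int_0^1\|\Pi(f+\sigma\varepsilon)-f\|^2\,\frac{d\sigma}{\sigma^2}.$$
By (5), $\mathbb E\langle\varepsilon,\hat z-f\rangle\le Cn^{1/5}$. By Stein's identity, as in [10], this expectation equals $\mathbb E\operatorname{tr}P_{\hat T}=\mathbb E|\hat T|+2$. □

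The next lemma shows that only regular knots need to be counted.

LEMMA 5. *We have $\mathbb E\nu(J)^2\le C$. For every $\alpha>0$ there is $\eta\in(0,1)$ such that, for large $n$, for $H=\lfloor\eta n^{4/5}\rfloor$ and for every random set $A\subset J$,*
$$\mathbb E\nu(A)\le C\big(\alpha+n^{-1/5}\,\mathbb EN_H(A)\big)^{1/2}.$$

*Proof.* Put $h=\lceil n^{4/5}\rceil$ and split $J$ into cells of $h$ consecutive points, the last possibly shorter. For a cell $Q$, let $Q'$ and $Q''$ be its neighbourhoods of radii $h$ and $2h$. Put $e_Q^2=\sum_{i\in Q''}(\hat z_i-f_i)^2$. By (5), $\mathbb E\sum_Q(1+e_Q)^2\le Cn^{1/5}$. Also,
$$\max_{Q'}(\hat z-f)\le C(1+e_Q)h^{-1/2},\qquad \sum_{j\in Q'}\Delta^2\hat z_j\le C(1+e_Q)h^{-3/2}.\tag{11}$$
For the first bound, $\hat z_i$ is at most the mean of $\hat z$ over $U(i,h)$, while the corresponding mean of $f$ is $f_i+O(h^2/n^2)$. For the second, sum by parts against a cutoff $0\le\phi\le1$ that equals 1 on $Q'$, is supported strictly inside $Q''$, and satisfies $|\Delta^2\phi|\le Ch^{-2}$.

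Thus $\nu(Q)\le Cn^{-1/5}(1+e_Q)$, which gives $\mathbb E\nu(J)^2\le C$. By the Cauchy–Schwarz inequality, it remains to show that the expected number of cells containing a knot that is not $H$-regular is at most $C\alpha n^{1/5}$.

*Step 1: reduction to clusters.* Let $m=\lceil1/\alpha\rceil$. Call $Q$ *tame* if $e_Q\le m$, if $Q'$ contains at most $m$ knots, and if each of these knots is followed by another node of $\hat T$ within distance $mh$. At most $n/(mh)$ gaps between nodes are longer than $mh$. By (5) and Lemma 4, the expected number of cells that are not tame is therefore at most $Cn^{1/5}/m$.

By (11), there is $\eta_0\le1$ such that $\hat z-f\le(\eta_0h)^{-1/2}$ on $Q'$ for every tame $Q$. We shall choose numbers $0<\eta_{p+1}\le\eta_p/100$, $0\le p<m$, and put $\eta=\eta_m/3$.

Let $j$ be a knot in a tame cell. For some $p<m$ there is no knot $i$ with $\eta_{p+1}h<|i-j|\le\eta_ph$. If $j$ is the only knot in $U(j,\eta_ph)$, it is $H$-regular. Otherwise put $\ell=\lceil\eta_{p+1}h\rceil$ and $G=\lfloor\eta_ph/4\rfloor$, and take a multiple $x$ of $\ell$ with $|x-j|<\ell$. Then the following event $E_{p,x}$ occurs:

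1. $U(x,3G)$ contains at least two knots, and all of them lie in $U(x,2\ell)$;
2. their second differences sum to at most $Cmh^{-3/2}$, and the last of them is followed by a node within distance $mh$;
3. $\hat z-f\le G^{-1/2}$ on $U(x,G)$.

*Step 2: clusters are rare.* Use (10) with centre $x$ and with $G$ in place of $H$. By Lemma 1, $E_{p,x}$ implies that $U(x,2\ell)$ contains a $\lfloor G/2\rfloor$-vertex of $G^{-1/2}-\varepsilon$. The latter event is determined by $y^\circ$, and by Lemma 2 its probability is at most $C\sqrt{\ell/G}$.

For fixed $y^\circ$, the function $\psi(\lambda)=\langle v,\Pi(y^\circ+\lambda v)\rangle$ is Lipschitz and non-decreasing. For almost every $y^\circ$, it satisfies $\psi'=\|P_{\hat T}v\|^2$ almost everywhere. On $E_{p,x}$, formula (9) gives
$$|\psi|\le C\gamma\ell mh^{-3/2}.$$

Let $j'$ be the last knot of the cluster, $j''>x+3G$ the next node, and $\varphi$ the hat at $j'$. Since the cluster has at least two knots, $\varphi$ vanishes to the left of $x-2\ell$. Hence
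$$\langle v,\varphi\rangle=\gamma\,\frac{j''-x}{j''-j'}\ge\frac\gamma2,\qquad \|\varphi\|^2\le2mh,\qquad \psi'\ge\frac{\langle v,\varphi\rangle^2}{\|\varphi\|^2}\ge\frac{\gamma^2}{8mh}.$$
As $\psi$ is monotone, the set of $\lambda$ for which $E_{p,x}$ occurs has Lebesgue measure at most $Cm^2\ell/(G\sqrt h)$. The density of $\lambda$ is at most $\sqrt G$, so
$$\sum_x\mathbb P(E_{p,x})\le\frac n\ell\cdot C\sqrt{\frac\ell G}\cdot\frac{m^2\ell}{\sqrt{Gh}}\le Cm^2\,\frac{\sqrt{\eta_{p+1}}}{\eta_p}\,n^{1/5}.$$
Choose $\eta_1,\dots,\eta_m$ successively so that this is at most $\alpha n^{1/5}/m$. Each pair $(p,x)$ accounts for at most two cells, and summation over $p$ completes the proof. □

**The lower bound and its sharpness.**

THEOREM 1. *Assume (2). Let $A=A_n$ be rules of radii $r=r_n$, where $1\le r=o(n^{4/5})$. If $\mathbb E|A|=o(n/\sqrt r)$, then $\mathbb E\nu(A)\to0$. If the rules succeed with probability bounded away from zero, then*
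$$\liminf_{n\to\infty}\frac{\sqrt r}{n}\,\mathbb E|A|>0.$$

*Proof.* Fix $\alpha>0$, take $\eta$ and $H$ from Lemma 5, and let $u=H^{-1/2}-\varepsilon$. For large $n$ we have $r\le H$. Split $J$ into at most $n/r$ intervals $B$ of at most $r$ points. Put
$$Z_B=\sum_{j\in A\cap B}k_j^r,\qquad \delta_B=\frac{\mathbb E|A\cap B|}{\sqrt r},\qquad \delta=\frac{\sqrt r}{n}\,\mathbb E|A|.$$
Lemma 2(a) and the Cauchy–Schwarz inequality give $\mathbb EZ_B\le C\sqrt r\,\delta_B^{1/2}$. By (8), $\mathbb EZ_B^3\le Cr^{3/2}$. Therefore
$$\mathbb EZ_B^2\le(\mathbb EZ_B\cdot\mathbb EZ_B^3)^{1/2}\le Cr\delta_B^{1/4}.$$

Take $x\in B$. The variable $Z_B$ is determined by the values of $u$ on $U(x,2r)$. Moreover, $\sum_{j\in A\cap B}k_j^H\le Z_B\mathbf 1_V$, where $V$ is the event that $U(x,2r)$ contains an $H$-vertex. Lemma 3, Lemma 2(b) and Hölder's inequality give
$$\mathbb EN_H(A)\le\frac{C}{\sqrt H}\sum_B\sqrt{\frac rH}\,\sqrt r\,\delta_B^{1/8}\le\frac{Cn}H\,\delta^{1/8}.$$
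By Lemma 5, $\mathbb E\nu(A)\le C(\alpha+\eta^{-1}\delta^{1/8})^{1/2}$ for large $n$. Since $\alpha$ is arbitrary, $\mathbb E\nu(A)\to0$ along every sequence on which $\delta\to0$.

Success implies $\nu(A)=\nu(J)$. By (7), its probability tends to zero along every such sequence. □

THEOREM 2. *Assume (2), and let $1\le r=o((n/\log n)^{4/5})$. There are rules of radius $r$ that succeed with probability tending to 1 and satisfy $\mathbb E|A|\le Cn/\sqrt r$. There are also rules of radius $r$, not depending on $F$, that succeed with probability tending to 1 and satisfy $\mathbb E|A|\le Cn\sqrt{(\log n)/r}$.*

*Proof.* Apply the local minorant rule with $\tilde z=f+r^{-1/2}$ and $s=r$. By (6) and Lemma 1, it succeeds with probability tending to 1. Lemma 2(b), with $\ell=1$ and $Z=1$, gives $\mathbb P(j\in A)\le C/\sqrt r$.

For the second statement put $d=3\sqrt{(\log n)/r}$ and $s=\lfloor(3d)^{-2}\rfloor$. If $s=0$, take $A=J$. Otherwise let $\tilde z_i$ be $2d$ plus the mean of $y$ over $U(i,r/2)$. Since $s\le r/2$, the resulting rule has radius $r$.

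The bias of the mean is $O(r^2/n^2)=o(r^{-1/2})$. A Gaussian tail bound shows that, with probability at least $1-2/n$,
$$f+d\le\tilde z\le f+3d\quad\text{on }[n/8,7n/8].$$
The left inequality, (6) and Lemma 1 give success with probability tending to 1. The right inequality implies that every point of $A$ is an $s$-vertex of $3d-\varepsilon$. By Lemma 2(b), $\mathbb E|A|\le Cn/\sqrt s+2$. □

## 3. The analysis of the dual active set algorithm

**Lemmas.** The algorithm (4) is not a local rule, since each projection uses all the data. We show that a fixed number of its iterations agrees with a local rule with high probability, and that this rule keeps too few points.

We need a standard property of hats. A gap of length $g$ contributes $(2g^2+1)/(6g)$ to the squared norm of each adjacent interior hat. The scalar product of the two hats at its ends is $(g^2-1)/(6g)$. Thus, at interior nodes $t_k$, the Gram matrix $\Gamma$ satisfies
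$$\Gamma_{kk}\ge2(\Gamma_{k,k-1}+\Gamma_{k,k+1}),\qquad \Gamma_{kk}\ge(t_{k+1}-t_{k-1})/3.\tag{12}$$

Let $B$ be an interval of $\ell$ points, and put $m=m(\ell)=\lceil\ell^{0.45}\rceil$. Call $B$ *exceptional* if there are nodes $t_0<\dots<t_{m+1}$ in $B$ and a vector $z$, convex or concave on $[t_0,t_{m+1}]$, such that $y-z$ is orthogonal to the hats $\varphi_1,\dots,\varphi_m$ at $t_1,\dots,t_m$. This property depends only on the values of $y$ on $B$.

Taking $z=z^t$, we obtain the following fact.

(∗) *If $B$ is not exceptional and $|T_t\cap B|\ge m(\ell)+2$, then the next iteration removes at least one point of $T_t\cap B$ and keeps at least one.*

LEMMA 6. *An interval of $\ell$ points is exceptional with probability at most $C\exp(-\ell^{0.01})$.*

*Proof.* We may suppose that $\ell$ is large. Outside an event of probability at most $2\ell\exp(-\ell^{0.02}/2)$, we have $|y_i|\le M:=2\ell^{0.01}$ on $B$.

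Fix the nodes, and put $a_k=(t_{k+1}-t_{k-1})/2$ and $Y_k=\langle\varphi_k,y\rangle/a_k$. Each $Y_k$ is a weighted mean of $y$. By (12), the covariance matrix of $Y$ dominates $\operatorname{diag}(1/(3a_k))$. Since $\sum a_k\le\ell$, the density of $Y$ is at most $(\ell/m)^{m/2}$.

Suppose that $z$ is convex; the concave case is symmetric. If $\Delta^2Z=z$, then $Y_k$ is twice the divided difference of $Z$ at $t_{k-1},t_k,t_{k+1}$. The fourth divided differences of $Z$ are non-negative, being averages of those at consecutive integers. Hence the numbers
$$s_k=(Y_{k+1}-Y_k)/b_k,\qquad b_k=t_{k+2}-t_{k-1},$$
are non-decreasing.

We bound the volume of the vectors $Y\in[-M,M]^m$ with this property. Fix the position $q$ and the value of the smallest coordinate. Put $p=m-q$ and $B_k=b_k+\dots+b_{m-1}$. The variables $d_q=s_q$ and $d_k=s_k-s_{k-1}$, $k>q$, lie in the simplex $d_k\ge0$, $\sum B_kd_k\le2M$. The last $p$ coordinates of $Y$ therefore occupy volume at most
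$$\frac{(2M)^p}{p!}\prod_{k=q}^{m-1}\frac{b_k}{B_k}\le\frac{(2ML)^p}{(p!)^2},\qquad L=1+\log(3\ell).$$
Here we used $\sum b_k/B_k\le L$ and the inequality between the arithmetic and geometric means. The same estimate applies to the left of $q$, so the total volume is at most $(CML/m^2)^m$.

There are at most $\ell^2(e\ell/m)^m$ choices of nodes. The remaining probability is thus at most
$$2\ell^2\big(CML\,\ell^{3/2}m^{-7/2}\big)^m\le2\ell^2\,2^{-m},$$
because $0.01+3/2<0.45\cdot7/2$. □

LEMMA 7. *Fix $\ell\ge1$. There are semialgebraic sets $\mathcal Y\subset\mathbb R^n$ with $\mathbb P(y\in\mathcal Y)\to1$ and the following property for large $n$. If $x\in J$ and $y,y'\in\mathcal Y$ agree on $U(x,\sqrt n)$, then $T_\ell(y)$ and $T_\ell(y')$ agree on $U(x,\ell)$.*

*Proof.* Put $g_0=\lceil\log^{100}n\rceil$, $g_{t+1}=g_t^2$, $g=g_\ell$ and $\omega=n^{-\ell-4}$. Define $\mathcal Y$ by three conditions:

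- $|y_i|\le n$ for all $i$;
- no interval of $g_t$ points, $1\le t\le\ell$, is exceptional;
- $|\Delta^2z^t_j|>\omega$ for all $t<\ell$ and $j\in T_t$.

The first two hold with probability tending to 1, the second by Lemma 6.

For the third, note that for $j\in T$ the functional $y\mapsto\Delta^2(P_Ty)_j$ equals 1 at $(\cdot-j)_+$. One of its coefficients therefore has absolute value at least $n^{-2}$. By induction on $t$, every line parallel to a coordinate axis splits, up to finitely many points, into at most $n^t$ intervals on which $T_t$ is constant. If the coefficient of that coordinate has absolute value at least $n^{-2}$, then on such an interval the set $\{|\Delta^2z_j^t|\le\omega\}$ has length at most $2n^2\omega$. Summing over $t$, $j$ and the coordinate bounds the probability of failure by $2\ell n^{\ell+3}\omega\to0$.

For $y\in\mathcal Y$ and $t\le\ell$, every interval of $g_t$ points in $[2,n-1]$ meets $T_t$. This follows from (∗) by induction: an interval of $g_t^2$ points contains at least $g_t\ge m(g_t^2)+2$ points of $T_t$.

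Now suppose that $t<\ell$ and that $T_t(y)$ and $T_t(y')$ agree on $U(x,R)$, where $R\le\sqrt n$. The vector $w=z^t(y)-z^t(y')$ is bounded by $2n^{3/2}$. It is orthogonal to the hat at each common node in $U(x,R)$ other than the first and the last. By (12), its absolute value at such a node is at most half of the larger absolute value at the two neighbouring nodes.

A node $j\in U(x,R-g^2)$ has at least $g$ common nodes on each side. Hence $|\Delta^2w_j|\le2^{4-g}n^{3/2}<\omega$, and the sets $T_{t+1}$ agree on $U(x,R-g^2)$. Since $\ell g^2=o(\sqrt n)$, induction on $t$ proves the lemma. □

**Non-optimality analysis.**

THEOREM 3. *Assume (2). The sets produced by the dual active set algorithm (4) satisfy*
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb E\nu(T_\ell)=0.$$
*In particular, $\mathbb E\nu(T_\infty)\to0$, and the probability that the algorithm returns the solution of (1) tends to zero.*

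*Proof.* Fix $\alpha$ and $\ell$. Take $\eta$ and $H$ from Lemma 5, and let $u=H^{-1/2}-\varepsilon$. Cover $J$ by disjoint intervals $B$ of $\ell$ points whose first points $x$ belong to $J$.

If some $y'\in\mathcal Y$ agrees with $y$ on $U(x,\sqrt n)$, set $A\cap B=T_\ell(y')\cap B\cap J$. Otherwise set $A\cap B=\varnothing$. By Lemma 7, this defines a measurable rule of radius at most $\sqrt n+\ell\le H$, and $A=T_\ell\cap J$ whenever $y\in\mathcal Y$.

If $B$ is not exceptional for $y$, it is not exceptional for $y'$. Applying (∗) to the first $\ell$ iterations then gives $|A\cap B|\le m(\ell)+1$. By (8),
$$\sum_{j\in A\cap B}k_j^H\le Z_B\mathbf 1_V,\qquad Z_B=\big(m(\ell)+1+\ell\,\mathbf 1_{\{B\text{ is exceptional}\}}\big)\max_{i\in B}|u_i|,$$
where $V$ is the event that $U(x,\ell)$ contains an $H$-vertex. The variable $Z_B$ is determined by the values of $u$ on $B$, and $(\mathbb EZ_B^2)^{1/2}\le C\ell^{0.46}$ by Lemma 6. Lemmas 3 and 2(b) yield
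$$\mathbb EN_H(A)\le\frac C{\sqrt H}\cdot\frac n\ell\cdot\sqrt{\frac\ell H}\;\ell^{0.46}=\frac{Cn}H\,\ell^{-0.04}.$$

Since $\mathbb E\nu(J)^2\le C$, the event $y\notin\mathcal Y$ contributes $o(1)$ to $\mathbb E\nu(T_\ell)$. Lemma 5 now gives
$$\limsup_{n\to\infty}\mathbb E\nu(T_\ell)\le C\big(\alpha+\eta^{-1}\ell^{-0.04}\big)^{1/2}.$$
Let $\ell\to\infty$ and then $\alpha\to0$.

Finally, $T_\infty\subset T_\ell$ for every $\ell$, so $\mathbb E\nu(T_\infty)\to0$. If the output equals $\hat z$, then $\nu(T_\infty)=\nu(J)$. By (7), the probability of this tends to zero. □

## Conclusion

In the model (2), for $r=o((n/\log n)^{4/5})$, the best rules of radius $r$ leave on average $\Theta(n/\sqrt r)$ of the central constraints undecided. Windows of length $r$ can therefore justify blocks of average length of order $\sqrt r$, and no longer ones. The algorithm of [4] pools beyond this limit, and with probability tending to 1 its output is not optimal.

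These results concern exact solution of (1) and do not bound the statistical error of that output. We have not determined whether the factor $\sqrt{\log n}$ is needed when $F$ is unknown, nor what happens for radii of order $n^{4/5}$ and larger.
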